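# Minimizing Sheaf Effective Resistance with Small Stalks: A Cubic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A flat vector bundle can lower the total effective resistance of a graph without changing an edge, and larger stalks can lower it further. We determine how quickly the benefit of larger stalks runs out. On every connected graph, some flat bundle with $d$-dimensional stalks has total sheaf effective resistance, per stalk coordinate, within a factor $1+O(d^{-3})$ of the best value in any dimension. The exponent $3$ is optimal, even for graphs of maximum degree three. The underlying problem is a semidefinite program with a rank constraint, for which the known rounding guarantee loses order $1/d$. For arbitrary positive semidefinite matrices we show that the right exponent is $2$. The third power comes from the maximum principle for graph Laplacians. On planar graphs the benefit stops altogether: dimension four is always exactly optimal, whereas dimension three need not be.

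## 1 Introduction

Message-passing networks have difficulty carrying information between distant nodes, and effective resistance is a standard way to quantify this (Black et al., 2023). Sheaf neural networks attach a $d$-dimensional vector space, the *stalk*, to each node and learn linear maps between the stalks (Bodnar et al., 2022). Flat vector bundles, which use one orthogonal map per node, make this inexpensive (Bamberger et al., 2025).

Ribeiro et al. (2026) joined these two subjects. They computed the total sheaf effective resistance $\mathrm R_{\mathcal F}$ of a flat bundle $\mathcal F$ and bounded the sensitivity of a network in terms of $\mathrm R_{\mathcal F}/d$. They also proved that in every dimension some bundle makes $\mathrm R_{\mathcal F}/d$ strictly smaller than the total resistance of the graph. Their experiments favor $d=4$ over $d=2$, but their theory does not compare dimensions. Since larger stalks cost more, we ask: **how close to the least possible resistance can a flat bundle come with stalks of dimension $d$?**

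Write $\mathrm R_d$ for the minimum of $\mathrm R_{\mathcal F}/d$ in dimension $d$, and $\mathrm R_\infty$ for the minimum over all dimensions. Semidefinite programming gives two partial answers. On a graph with $n$ nodes, $\mathrm R_d=\mathrm R_\infty$ once $d\ge\sqrt{2n}$ (Barvinok, 1995; Pataki, 1998). For smaller $d$, random projection loses at most an $O(1/d)$ fraction of the total resistance (Briët et al., 2010). We know of no better rate independent of $n$. We show that the worst-case relative loss is of order $d^{-3}$.

We prove three results.

1. Every connected graph satisfies $\mathrm R_d\le(1+Cd^{-3})\mathrm R_\infty$ with an absolute constant $C$ (Corollary 4.1). More precisely, the loss is controlled by the Laplacian eigenvalues of index at least $d^2/33$ (Theorem 4.1).
2. The exponent cannot be improved, even at maximum degree three (Theorem 5.1). Thus $\Theta(\varepsilon^{-1/3})$ dimensions are necessary and sufficient to guarantee relative error $\varepsilon$. For general positive semidefinite matrices the exponent is $2$ (Proposition 3.2 and Remark 5.1).
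3. Four is the least dimension that is exactly optimal on all planar graphs (Theorem 6.1).

All proofs are in Appendix A.

## 2 Background

**Notation.** Throughout, $G=(V,E)$ is a connected graph with $n\ge2$ nodes and positive edge weights $c_{uv}$. We put $c_{uv}=0$ on non-edges. All our examples are unweighted. The Laplacian is $(Lf)_u=\sum_vc_{uv}(f_u-f_v)$, its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and its pseudo-inverse is $L^+$.

A *field* is a map $g:V\to\mathbb R^d$, also viewed as an $n\times d$ matrix. Its mean is $\bar g$, and it is a *unit field* if $|g_u|=1$ for all $u$. We write $\langle g,Ah\rangle=\sum_{u,v}A_{uv}\langle g_u,h_v\rangle$. The space $\mathrm{Sym}_D$ of symmetric $D\times D$ matrices carries the Frobenius inner product, and $\|\cdot\|_*$ is the nuclear norm.

**Flat vector bundles.** A flat $O(d)$-bundle assigns a matrix $\mathcal F_u\in O(d)$ to each node. Its sheaf Laplacian $L_{\mathcal F}$ has blocks $L_{uv}\mathcal F_u^\top\mathcal F_v$.

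**Sheaf effective resistance.** Let $\mathbb 1_u\in\mathbb R^{nd}$ be the indicator of the $d$ coordinates of node $u$. The total sheaf effective resistance is
$$\mathrm R_{\mathcal F}=\sum_{u<v}(\mathbb 1_u-\mathbb 1_v)^\top L_{\mathcal F}^+(\mathbb 1_u-\mathbb 1_v).$$
For the trivial sheaf it equals the total resistance $\mathrm R=n\operatorname{Tr}L^+$. Theorem 4.2 of Ribeiro et al. (2026) can be written as
$$\frac{\mathrm R_{\mathcal F}}d=\mathrm R-\langle g,L^+g\rangle,\qquad g_u=\frac{\mathcal F_u\mathbf 1_d}{\sqrt d}.\tag{1}$$

**Rounding to low rank.** The closest earlier result is the following.

**Theorem 2.1** (Briët et al., 2010, Theorem 1). *Let $A\succeq0$, let $g$ be a unit field of any dimension, and let $p\ge1$. There is a unit field $h$ in $\mathbb R^p$ with*
$$\langle h,Ah\rangle\ge\gamma(p)\langle g,Ag\rangle,\qquad\gamma(p)=\frac2p\left(\frac{\Gamma((p+1)/2)}{\Gamma(p/2)}\right)^2.$$

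The inequality $\Gamma(x+1)/\Gamma(x+\frac12)\ge\sqrt{x+1/4}$ for $x\ge0$ (Watson, 1959) gives $\gamma(p)\ge1-\frac1{2p}$.

## 3 Optimal bundles via semidefinite programming

Every unit field occurs in (1), because $O(d)$ acts transitively on the sphere. Hence
$$\mathrm R_d=n\operatorname{Tr}L^+-\max\{\langle g,L^+g\rangle:\ g\text{ a unit field in }\mathbb R^d\}.\tag{2}$$
This sequence is non-increasing and is constant for $d\ge n$. We call a unit field *optimal* if it attains $\mathrm R_\infty$. Since $\langle g,L^+g\rangle\le n/\lambda_2$,
$$\mathrm R_\infty\ge n\sum_{i\ge3}\frac1{\lambda_i}.\tag{3}$$

**Example 3.1.** On the triangle, $\mathrm R=2$ and $\langle g,L^+g\rangle=1-|\bar g|^2$. Signs give $\mathrm R_1=10/9$. Three vectors at mutual angles of $120^\circ$ give $\mathrm R_2=\mathrm R_\infty=1$.

Duality gives the usual optimality conditions.

**Proposition 3.1.** *There is a unique diagonal matrix $Y=\operatorname{diag}(y)$ with $Y\succeq L^+$ and $\operatorname{Tr}Y=\mathrm R-\mathrm R_\infty$. All $y_u$ are positive, and every optimal field satisfies $L^+g=Yg$. Moreover, $L-Y^{-1}$ is positive semidefinite on $\mathbf 1^\perp$.*

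Positive semidefiniteness alone already gives a rate better than $1/d$. We keep the principal directions of an optimal field and round only the others.

**Proposition 3.2.** *We have $\mathrm R_1\le\frac32\mathrm R_\infty$ and*
$$\mathrm R_d\le\Big(1+\frac1{d^2-1}\Big)\mathrm R_\infty\qquad(d\ge2).$$
*Both bounds remain true if $L^+$ is replaced in (2) by any positive semidefinite matrix.*

## 4 The cubic law

Fix an optimal field $g$ in $\mathbb R^D$, and let $y$ be as in Proposition 3.1. We compress $g$ by a linear map $Z:\mathbb R^D\to\mathbb R^d$ and normalize. For $T\in\mathrm{Sym}_D$, define the *defect*
$$f_T(u)=y_u\langle g_u,Tg_u\rangle.$$
When $T=Z^\top Z-I$, it records how $Z$ changes the lengths of the vectors $g_u$.

**Lemma 4.1.** *If $X\succeq0$ has rank at most $d$, then $\mathrm R_d-\mathrm R_\infty\le\sum_uf_{X-I}(u)^2/y_u$.*

The graph enters through the next two lemmas. The first says that every defect solves a Poisson-type equation whose source has controlled size.

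**Lemma 4.2.** *There are a nonnegative diagonal matrix $W$ and matrices $\Xi_u\in\mathrm{Sym}_D$ with the following properties. For $H=L+W$, the vector $b=Hy$ is positive, and*
$$(Hf_T)_u=\langle\Xi_u,T\rangle\quad\text{for all }T\in\mathrm{Sym}_D,\qquad\qquad\sum_u\frac{\|\Xi_u\|_*^2}{b_u}\le30n.$$

The second bounds the solution by the source, under a few linear conditions. The weights $y_u$ may range over many orders of magnitude, and the maximum principle makes the constant independent of them.

**Lemma 4.3.** *Let $H=L+W$ with $W$ diagonal and nonnegative, and suppose that $y$ and $b=Hy$ are positive. For each integer $k\ge1$ there is a subspace $\mathcal V\subseteq\mathbb R^V$ of codimension at most $4k$ on which*
$$\sum_u\frac{f_u^2}{y_u}\le\frac1k\Big(\sum_{i\ge k+2}\frac1{\lambda_i}\Big)\sum_u\frac{(Hf)_u^2}{b_u}.$$

It remains to choose the compression. The last lemma matches the mean-square accuracy of a random projection while also satisfying order $d^2$ linear conditions exactly.

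**Lemma 4.4.** *Let $d\ge56$, let $\mathcal U\subseteq\mathrm{Sym}_D$ be a subspace of codimension at most $d^2/8-2$, and let $A_1,\dots,A_n\in\mathrm{Sym}_D$. There is $X\succeq0$ of rank at most $d$ with $X-I\in\mathcal U$ and*
$$\sum_u\langle A_u,X-I\rangle^2\le\frac{100}d\sum_u\|A_u\|_*^2.$$

Lemma 4.3 supplies a factor $d^{-2}$, and Lemma 4.4 supplies a factor $d^{-1}$.

**Theorem 4.1.** *Let $d\ge56$ and $k=\lceil d^2/33\rceil$. Every connected weighted graph satisfies*
$$\mathrm R_d-\mathrm R_\infty\le\frac{10^5}{d^3}\;n\sum_{i\ge k+2}\frac1{\lambda_i}.$$

Together with (3) and Proposition 3.2, this gives the relative bound.

**Corollary 4.1.** *For every connected weighted graph and every $d\ge1$,*
$$\mathrm R_d\le\Big(1+\frac{10^5}{d^3}\Big)\mathrm R_\infty.$$

> **Conclusion.** Stalks of dimension $O(\varepsilon^{-1/3})$ come within a factor $1+\varepsilon$ of the least resistance of any flat bundle, whatever the size of the graph.

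## 5 Synthetic graphs

We now construct graphs on which the cubic rate is attained.

**Triangular graphs.** The nodes of $T_N$ are the $n=\binom N2$ two-element subsets of $\{1,\dots,N\}$. Two nodes are adjacent when they intersect. The nonzero Laplacian eigenvalues are $N$, with multiplicity $N-1$, and $2N-2$, with multiplicity $N(N-3)/2$. The eigenspace of $N$ consists of the functions $\{i,j\}\mapsto x_i+x_j$ with $\sum_ix_i=0$. Let $P$ be the orthogonal projection onto it.

A suitably scaled regular simplex $x_1,\dots,x_N$ gives a unit field in this eigenspace. Unit fields of much lower dimension must stay away from it.

**Lemma 5.1.** *If $N=25d$, every unit field $h$ on $T_N$ with values in $\mathbb R^d$ satisfies $\|h-Ph\|^2\ge n/(100d)$.*

**Theorem 5.1.** *For every $d\ge1$, the graph $T_{25d}$ satisfies*
$$\mathrm R_d>\Big(1+\frac{10^{-5}}{d^3}\Big)\mathrm R_\infty.$$
*The same inequality holds for some unweighted graph of maximum degree three.*

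**Remark 5.1 (The role of the graph).** Replace $L^+$ in (2) by $P$, which is also positive semidefinite with zero row sums. Then $\mathrm R_\infty=n(N-2)$, and Lemma 5.1 gives $\mathrm R_d/\mathrm R_\infty-1\ge1/(2500d^2)$. So the exponent in Proposition 3.2 is optimal for general matrices, and no argument valid for all of them can prove Corollary 4.1.

> **Conclusion.** The worst-case value of $\mathrm R_d/\mathrm R_\infty-1$ is $\Theta(d^{-3})$ for graphs and $\Theta(d^{-2})$ for positive semidefinite matrices.

## 6 Planar graphs

Bounded degree does not improve the rate, but planarity does. This covers the trees, rings and grids that are often used to test over-squashing.

**Theorem 6.1.** *Every connected weighted planar graph has $\mathrm R_4=\mathrm R_\infty$. There are unweighted planar graphs with $\mathrm R_3>\mathrm R_\infty$.*

Three of the four dimensions come from an eigenvalue multiplicity bound for planar graphs. The fourth is the direction of the mean $\bar g$. It is needed for an icosahedron with a long path attached to each vertex.

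## 7 Related work

**Sheaf effective resistance.** Hansen and Ghrist (2019) defined effective resistance for cellular sheaves. The quantity studied here, the identity (1) and the inequality $\mathrm R_d<\mathrm R$ are due to Ribeiro et al. (2026). They build on the sensitivity bounds of Black et al. (2023).

**Low-rank semidefinite programming.** Theorem 2.1 extends the $2/\pi$ theorem of Grothendieck, Rietz and Nesterov to higher rank. Mei et al. (2017) prove an error bound of order $1/d$ for local optima. These results measure the loss against the value or the range of the quadratic form. Formula (1) leads us to measure it against the resistance that remains.

The extreme-point argument in Lemma 4.4 is that of Barvinok (1995) and Pataki (1998). It was used for dimensionality reduction by Tantipongpipat et al. (2019). Iterating such a step follows the partial coloring method of discrepancy theory. Bansal (2019) combines exact constraints with the concentration of randomized rounding for linear programs, and Lemma 4.4 is in that spirit.

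**Grounding and multiplicities.** The set of grounded nodes in Lemma 4.3 is chosen by volume sampling (Deshpande et al., 2006), with the estimate of Guruswami and Sinop (2012). The multiplicity bound behind Theorem 6.1 comes from the theory of the Colin de Verdière invariant (van der Holst, 1995). Göring et al. (2008) used graph structure to bound the dimension of optimal solutions to a different Laplacian embedding problem.

## 8 Conclusions

The worst-case cost of restricting a flat bundle to dimension $d$ is a factor $1+\Theta(d^{-3})$ in total sheaf effective resistance per coordinate. On planar graphs there is no cost from $d=4$ on.

**Future works.** We do not know the best constant in the cubic law. It is also open whether every local minimum in dimension $d$ obeys a cubic bound, which would be relevant to learned bundles.

**Limitations.** The constants are not optimized. At the dimensions used in practice, Proposition 3.2 gives a better numerical bound than Corollary 4.1. Our results concern $\mathrm R_{\mathcal F}$ as defined through the pseudo-inverse. This quantity enters only an upper bound on sensitivity, so we make no claim about the Jacobians or the accuracy of trained networks.

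## A Proofs and verifications

### Proof of Proposition 3.1

The number $\mathrm R-\mathrm R_\infty$ is the maximum of $\operatorname{Tr}(L^+Q)$ over $Q\succeq0$ with unit diagonal. The dual program minimizes $\operatorname{Tr}Y$ over diagonal $Y\succeq L^+$. Both are strictly feasible, so both optima are attained and they are equal.

For an optimal pair we have $\langle g,(Y-L^+)g\rangle=0$, hence $Yg=L^+g$. No $g_u$ vanishes, so this equation determines $Y$. Also $y_u\ge L^+_{uu}>0$. Finally, for $f\perp\mathbf 1$,
$$\langle f,Lf\rangle=\max_x\big(2\langle x,f\rangle-\langle x,L^+x\rangle\big)\ge\max_x\big(2\langle x,f\rangle-\langle x,Yx\rangle\big)=\langle f,Y^{-1}f\rangle.\qquad\square$$

### Proof of Proposition 3.2

Let $A\succeq0$ take the place of $L^+$. Take an optimal field $g$ of dimension greater than $d$, padding with zeros if necessary. Rotate it so that $g^\top Ag=\operatorname{diag}(a_1,a_2,\dots)$ with $a_1\ge a_2\ge\cdots$. Then
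$$\sum_i\sqrt{a_i}=\|A^{1/2}g\|_*\le\|A^{1/2}\|_F\|g\|_F=\sqrt{n\operatorname{Tr}A}.$$
For every $j\ge1$ it follows that
$$\mathrm R_\infty\ge\Big(\sum_i\sqrt{a_i}\Big)^2-\sum_ia_i=2\sum_{i<l}\sqrt{a_ia_l}\ge2j\sum_{l>j}a_l.\tag{4}$$

The first column of $g$ lies in $[-1,1]^V$. By convexity, some sign vector $h$ has $\langle h,Ah\rangle\ge a_1$. So $\mathrm R_1-\mathrm R_\infty\le\sum_{l>1}a_l\le\mathrm R_\infty/2$.

For $d\ge2$, put $j=\lfloor d/2\rfloor$ and write $g_u=(g'_u,g''_u)$ with $g'_u\in\mathbb R^j$. Apply Theorem 2.1 with $p=d-j$ to the matrix $(|g''_u|A_{uv}|g''_v|)$ and the directions of the $g''_u$, chosen arbitrarily where $g''_u=0$. If $h$ is the result, then $(g'_u,|g''_u|h_u)$ is a unit field in $\mathbb R^d$. Using (4),
$$\mathrm R_d-\mathrm R_\infty\le\frac1{2(d-j)}\sum_{l>j}a_l\le\frac{\mathrm R_\infty}{4j(d-j)}\le\frac{\mathrm R_\infty}{d^2-1}.\qquad\square$$

### Proof of Lemma 4.1

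Write $X=Z^\top Z$ with $Z\in\mathbb R^{d\times D}$, and put $z_u=Zg_u$. Choose unit vectors $h_u$ with $z_u=|z_u|h_u$. Since $L^+z=Yz$ and $\langle h-z,L^+(h-z)\rangle\ge0$,
$$\langle h,L^+h\rangle\ge\sum_uy_u\big(2|z_u|-|z_u|^2\big)=\operatorname{Tr}Y-\sum_uy_u(|z_u|-1)^2.$$
Now use $\operatorname{Tr}Y=\mathrm R-\mathrm R_\infty$ and
$$y_u(|z_u|-1)^2\le y_u(|z_u|^2-1)^2=f_{X-I}(u)^2/y_u.\qquad\square$$

### Proof of Lemma 4.2

**The operator.** Let $\phi=Yg=L^+g$, so that $(L\phi)_u=g_u-\bar g$. The field $g$ is not constant, because $L^+g\ne0$. Hence $|\bar g|<1$. Define
$$\mu_u=1-\langle g_u,\bar g\rangle>0,\qquad p_u=\bar g-\langle g_u,\bar g\rangle g_u,\qquad\nu_u=\frac12\sum_vc_{uv}y_v|g_v-g_u|^2\ge0.$$
Then $(L\phi)_u=\mu_ug_u-p_u$ with $p_u\perp g_u$. Taking the inner product with $g_u$ gives
$$\mu_u=\sum_vc_{uv}\big(y_u-y_v\langle g_u,g_v\rangle\big)=(Ly)_u+\nu_u.\tag{5}$$
Summing over $u$,
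$$\sum_u\nu_u=\sum_u\mu_u=n(1-|\bar g|^2)\le n.\tag{6}$$
Put $W=\operatorname{diag}(2\nu_u/y_u)$. By (5), $b=Hy=\mu+\nu$, which is positive.

**The source.** Fix $T$ and write $q(x)=\langle x,Tx\rangle$. Expanding $q(g_v-g_u)$ shows that
$$y_uq(g_u)-y_vq(g_v)=2\langle g_u,T(\phi_u-\phi_v)\rangle-(y_u-y_v)q(g_u)-y_vq(g_v-g_u).$$
Multiply by $c_{uv}$, sum over $v$, and use (5):
$$(Lf_T)_u=(\mu_u+\nu_u)q(g_u)-2\langle g_u,Tp_u\rangle-\sum_vc_{uv}y_vq(g_v-g_u).$$
Also $(Wf_T)_u=2\nu_uq(g_u)$. Therefore $(Hf_T)_u=\langle\Xi_u,T\rangle$, where
$$\Xi_u=\big[\mu_ug_ug_u^\top-g_up_u^\top-p_ug_u^\top\big]+3\nu_ug_ug_u^\top-\sum_vc_{uv}y_v(g_v-g_u)(g_v-g_u)^\top.$$

**Its size.** The bracket has nuclear norm $\sqrt{\mu_u^2+4|p_u|^2}$. Since $|p_u|^2\le1-(1-\mu_u)^2$, this is at most $\sqrt{\mu_u(8-3\mu_u)}$. The other two terms have nuclear norms $3\nu_u$ and $2\nu_u$. By Cauchy–Schwarz,
$$\|\Xi_u\|_*^2\le\Big(\sqrt{\mu_u(8-3\mu_u)}+5\nu_u\Big)^2\le(\mu_u+\nu_u)(8-3\mu_u+25\nu_u).$$
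Divide by $b_u$ and sum. By (6), the result is at most $8n+22n=30n$. $\square$

### Proof of Lemma 4.3

If $n\le4k$, take $\mathcal V=\{0\}$. Assume $n>4k$, and put $\tau=\sum_{i\ge k+2}1/\lambda_i$. A subscript $U\subseteq V$ denotes a principal submatrix or a subvector.

**Choosing the grounded set.** Let $e_j$ be the $j$-th elementary symmetric polynomial in $1/\lambda_2,\dots,1/\lambda_n$. The coefficients of the characteristic polynomial of $L$ give
$$\sum_{|S|=s}\det L_{V\setminus S}=\lambda_2\cdots\lambda_n\,e_{s-1}.$$
For a nonempty proper subset $S$, the matrix $L_{V\setminus S}$ is positive definite, and Cramer's rule gives
$$\det L_{V\setminus S}\cdot\operatorname{Tr}(L_{V\setminus S})^{-1}=\sum_{u\notin S}\det L_{V\setminus(S\cup\{u\})}.$$
Draw $S$ of size $2k$ with probability proportional to $\det L_{V\setminus S}$. By these two identities, the expectation of $\operatorname{Tr}(L_{V\setminus S})^{-1}$ is $(2k+1)e_{2k}/e_{2k-1}$.

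Every $2k$-element subset of $\{2,\dots,n\}$ contains at least $k$ indices $i\ge k+2$. Hence $ke_{2k}\le\tau e_{2k-1}$. We may therefore fix $S$ of size $2k$ whose complement $U$ satisfies
$$\operatorname{Tr}(L_U)^{-1}\le\frac{2k+1}k\,\tau.\tag{7}$$

**The maximum principle.** Let $\mathsf G=(H_U)^{-1}$. It has three properties.

1. $\operatorname{Tr}\mathsf G\le\operatorname{Tr}(L_U)^{-1}$, because $H_U\succeq L_U\succ0$.
2. $0\le\mathsf G_{uv}\le\mathsf G_{uu}$. The entries are nonnegative because $H_U$ is positive definite with nonpositive off-diagonal entries. Extend $\psi_v=\mathsf G_{uv}$ by zero on $S$. Then $L\psi=-W\psi\le0$ on $U\setminus\{u\}$. Since $G$ is connected, the maximum of $\psi$ is attained on $S\cup\{u\}$, and hence at $u$.
3. $\mathsf Gb_U\le y_U$ entrywise. Indeed, $(H_Uy_U)_u=b_u+\sum_{v\in S}c_{uv}y_v\ge b_u$, and $\mathsf G$ has nonnegative entries.

Define $K_{uv}=y_u^{-1/2}\,\mathsf G_{uv}\,b_v^{1/2}$ for $u,v\in U$. The three properties and (7) give
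$$\|K\|_F^2=\sum_u\frac1{y_u}\sum_v\mathsf G_{uv}^2b_v\le\sum_u\mathsf G_{uu}\frac{(\mathsf Gb_U)_u}{y_u}\le\operatorname{Tr}\mathsf G\le\frac{2k+1}k\,\tau.$$
So the $(2k+1)$-st largest singular value of $K$ has square at most $\tau/k$.

**The subspace.** For $f\in\mathbb R^V$, define $\xi\in\mathbb R^U$ by $\xi_u=(Hf)_u/\sqrt{b_u}$. Let $\mathcal V$ consist of those $f$ that vanish on $S$ and for which $\xi$ is orthogonal to the first $2k$ right singular vectors of $K$. These are $4k$ linear conditions.

For $f\in\mathcal V$ we have $(Hf)_U=H_Uf_U$, so $f_u/\sqrt{y_u}=(K\xi)_u$ on $U$. Hence
$$\sum_u\frac{f_u^2}{y_u}=\|K\xi\|^2\le\frac\tau k\|\xi\|^2\le\frac\tau k\sum_{u\in V}\frac{(Hf)_u^2}{b_u}.\qquad\square$$

### Proof of Lemma 4.4

**Reduction to unit vectors.** Diagonalize $A_u=\sum_l\sigma_{ul}z_{ul}z_{ul}^\top$ with $|z_{ul}|=1$. By Cauchy–Schwarz,
$$\langle A_u,T\rangle^2\le\|A_u\|_*\sum_l|\sigma_{ul}|\langle z_{ul},Tz_{ul}\rangle^2.$$
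Let the random unit vector $z$ equal $z_{ul}$ with probability proportional to $\|A_u\|_*|\sigma_{ul}|$. If all the $A_u$ vanish, let $z$ be any fixed unit vector. It suffices to find $X\succeq0$ of rank at most $d$ with $X-I\in\mathcal U$ and
$$\mathbb E\big(\langle z,Xz\rangle-1\big)^2\le100/d.$$

We start from $X=I$ and lower the rank in steps, maintaining
$$X\succeq0,\qquad X-I\in\mathcal U,\qquad\mathbb E\langle z,Xz\rangle=1.\tag{8}$$
Let $M(X)=\mathbb E\langle z,Xz\rangle^2$, so that $M(I)=1$.

**One step.** Suppose that $X$ has rank $r>d$. Write $X=Z^\top Z$ with $Z\in\mathbb R^{r\times D}$, and put $x=Zz$. The quadratic form $\mathcal Q(B)=\mathbb E\langle x,Bx\rangle^2$ on $\mathrm{Sym}_r$ is positive semidefinite, and its trace is $\mathbb E|x|^4=M(X)$.

Let $\mathcal W$ consist of the $B\in\mathrm{Sym}_r$ that are orthogonal to the top $\lfloor r^2/8\rfloor$ eigenvectors of $\mathcal Q$ and satisfy
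$$Z^\top BZ\in\mathcal U,\qquad\mathbb E\langle x,Bx\rangle=0,\qquad\mathbb E\big[|x|^2\langle x,Bx\rangle\big]=0.$$
This subspace has codimension at most $r^2/8+d^2/8\le r^2/4$. On it, $\mathcal Q(B)\le8M(X)\|B\|_F^2/r^2$.

Take an extreme point $B$ of the compact convex set $\{B\in\mathcal W:-I\preceq B\preceq I\}$. Suppose that $s$ of its eigenvalues lie in $(-1,1)$. The symmetric matrices supported on the span of the corresponding eigenvectors form a space of dimension $s(s+1)/2$. By extremality, this space meets $\mathcal W$ only in $0$. Thus $s(s+1)/2\le r^2/4$, and $s\le r/\sqrt2\le5r/7$.

At least $2r/7$ eigenvalues of $B$ therefore equal $\pm1$. After replacing $B$ by $-B$ if necessary, at least $r/7$ equal $-1$. The matrix $X'=Z^\top(I+B)Z$ satisfies (8) and has rank at most $6r/7$. The cross term in $M(X')$ vanishes by the definition of $\mathcal W$, and $\|B\|_F^2\le r$. Hence
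$$M(X')=M(X)+\mathcal Q(B)\le(1+8/r)\,M(X).$$

**Iteration.** Repeat until the rank is at most $d$. The ranks at which steps are taken all exceed $d$, and each is at most $6/7$ of the previous one. Their reciprocals therefore sum to at most $7/d$. The final matrix satisfies
$$\mathbb E\big(\langle z,Xz\rangle-1\big)^2=M(X)-1\le e^{56/d}-1\le(e-1)\frac{56}d<\frac{100}d,$$
where we used $56/d\le1$. $\square$

### Proof of Theorem 4.1

Take $H$, $b$ and $\Xi_u$ from Lemma 4.2, and $\mathcal V$ from Lemma 4.3. The map $T\mapsto f_T$ is linear, so $\mathcal U=\{T:f_T\in\mathcal V\}$ has codimension at most
$$4k\le\frac{4d^2}{33}+4\le\frac{d^2}8-2.$$
Apply Lemma 4.4 with $A_u=\Xi_u/\sqrt{b_u}$, and put $f=f_{X-I}\in\mathcal V$. By Lemma 4.2,
$$\sum_u\frac{(Hf)_u^2}{b_u}=\sum_u\langle A_u,X-I\rangle^2\le\frac{3000\,n}d.$$
Lemmas 4.1 and 4.3 now give
$$\mathrm R_d-\mathrm R_\infty\le\sum_u\frac{f_u^2}{y_u}\le\frac{3000\,n}{kd}\sum_{i\ge k+2}\frac1{\lambda_i}.$$
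Since $k\ge d^2/33$, we have $3000/(kd)\le10^5/d^3$. $\square$

### Proof of Corollary 4.1

For $d\ge56$, combine Theorem 4.1 with (3). For $d<56$, Proposition 3.2 is stronger. $\square$

### Proof of Lemma 5.1

Let $\delta^2=\|h-Ph\|^2/n$, and suppose that $\delta^2<1/(100d)$. Write $(Ph)_{ij}=x_i+x_j$ with $x_i\in\mathbb R^d$ and $\sum_ix_i=0$.

The field $h-Ph$ has mean $\bar h$, so $|\bar h|\le\delta\le0.1$. The indicator of the pairs containing $i$ lies in the sum of the constants and the range of $P$. It is therefore orthogonal to $h-\bar h-Ph$, which gives
$$(N-2)x_i=\sum_{j\ne i}(h_{ij}-\bar h).$$
Hence $|x_i|\le1.1\,(N-1)/(N-2)\le1.15$.

For all $i,j$, including $i=j$, set $Q_{ij}=\langle x_i,x_j\rangle$ and
$$\Delta_{ij}=|x_i+x_j|^2-1=Q_{ii}+Q_{jj}+2Q_{ij}-1.$$
The rows of $Q$ sum to zero, so $\langle Q,\Delta\rangle=2\|Q\|_F^2$ and $\|\Delta\|_F\ge2\|Q\|_F$. Also $(N-2)\operatorname{Tr}Q=\|Ph\|^2=n(1-\delta^2)$, so $\operatorname{Tr}Q\ge0.99N/2$. Since $Q$ has rank at most $d$,
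$$\|\Delta\|_F^2\ge\frac{4(\operatorname{Tr}Q)^2}d\ge0.98\,\frac{N^2}d.$$

On the other hand, $\Delta_{ii}^2\le4.29^2<19$. For $i\ne j$, the equality $|h_{ij}|=1$ gives $|\Delta_{ij}|\le3.3\,|h_{ij}-x_i-x_j|$. Therefore
$$\|\Delta\|_F^2\le19N+11N^2\delta^2\le(0.76+0.11)\frac{N^2}d,$$
a contradiction. $\square$

### Proof of Theorem 5.1

**The triangular graph.** Let $N=25d$. Every unit field satisfies
$$\langle h,L^+h\rangle\le\frac{\|Ph\|^2}N+\frac{\|h-Ph\|^2}{2N-2}=\frac nN-\frac{N-2}{2N(N-1)}\|h-Ph\|^2.$$
The regular simplex attains $n/N$. Hence
$$0<\mathrm R_\infty=n\Big(\frac{N-2}N+\frac{N(N-3)}{4(N-1)}\Big)\le\frac{n(N+2)}4.$$
By Lemma 5.1,
$$\frac{\mathrm R_d-\mathrm R_\infty}{\mathrm R_\infty}\ge\frac{2(N-2)}{N(N-1)(N+2)}\cdot\frac1{100d}\ge\frac1{100dN^2}=\frac1{62500\,d^3}>\frac{10^{-5}}{d^3}.$$

**Maximum degree three.** Fix $N$ and let $t\to\infty$. Replace each node of $T_N$ by a complete binary tree of depth $t$, which has $s=2^{t+1}-1$ nodes. Replace each edge by a path of length $\ell=t^2$ between leaves of the two trees, using each leaf at most once. The resulting graph $G_t$ has maximum degree three.

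Let $u$ and $v$ lie in the trees of nodes $a$ and $b$, and let $\Omega_{ab}$ be the effective resistance between $a$ and $b$ in $T_N$. The resistance between $u$ and $v$ is $\ell\Omega_{ab}+O(t)$. The lower bound follows by contracting the trees. For the upper bound, send the unit electrical flow of $T_N$ along the paths and complete it inside the trees, where it uses $O(t)$ edges with bounded currents. All resistances in $G_t$ are $O(\ell)$, and only $O(\ell)=o(s)$ nodes lie outside the trees.

For any connected graph, $L^+=-\frac12\Pi\Omega\Pi$, where $\Omega$ is the resistance matrix and $\Pi$ is the projection onto $\mathbf 1^\perp$. So $(L_{G_t}^+)_{uv}=\ell(L^+_{ab}+o(1))$ uniformly over tree nodes, and all other entries are $O(\ell)$.

For a unit field $h$ on $G_t$, let $\hat h_a$ be its mean on the tree of $a$. Uniformly in $h$ and in its dimension,
$$\langle h,L_{G_t}^+h\rangle=\ell s^2\big(\langle\hat h,L^+\hat h\rangle+o(1)\big),\qquad\mathrm R(G_t)=\ell s^2\big(\mathrm R(T_N)+o(1)\big).$$
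We have $|\hat h_a|\le1$, and every unit field on $T_N$ occurs as some $\hat h$. By convexity, the maximum of $\langle\hat h,L^+\hat h\rangle$ is attained at a unit field. Thus $\mathrm R_d(G_t)/(\ell s^2)\to\mathrm R_d(T_N)$, and likewise for $\mathrm R_\infty$. The strict inequality passes to $G_t$ for large $t$. $\square$

### Proof of Theorem 6.1

We use the following theorem (van der Holst, 1995; see Godsil and Royle, 2001, §13.10).

> Let $M$ be a symmetric matrix indexed by the nodes of a 3-connected planar graph. Suppose that its off-diagonal entries are negative on edges and zero on non-edges. Then the second smallest eigenvalue of $M$ has multiplicity at most three.

**Dimension four suffices.** First let $G$ be 3-connected and planar, and put $M=L-Y^{-1}$. By Proposition 3.1, $M$ is positive semidefinite on $\mathbf 1^\perp$, while $\langle\mathbf 1,M\mathbf 1\rangle<0$. So $M$ has exactly one negative eigenvalue, and $\dim\ker M\le3$.

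Let $g$ be optimal and let $\phi=Yg=L^+g$. Then
$$(M\phi)_u=-\bar g\quad\text{for every }u.\tag{9}$$
The columns of $\phi$ thus lie in the preimage under $M$ of the constants, which has dimension at most four. Hence $g$ has rank at most four, and $\mathrm R_4=\mathrm R_\infty$.

The case $n\le4$ is trivial. Any other planar graph extends to a triangulation on the same nodes, which is 3-connected. Give the new edges weight $\varepsilon$ and let $\varepsilon\to0$. Since $G$ is connected, the pseudo-inverses converge, and so do $\mathrm R_4$ and $\mathrm R_\infty$.

**Dimension three does not.** Let $t_1,\dots,t_{12}$ be the vertices of a regular icosahedron on the unit sphere, and let $L_I$ be the Laplacian of its graph. The smallest nonzero eigenvalue of $L_I$ is $\lambda=5-\sqrt5$. Its eigenspace is spanned by the three coordinates of $i\mapsto t_i$.

Attach a path to each vertex. The new graph is planar, and its nodes are $(i,x)$ with $0\le x<\ell$, the icosahedron being the layer $x=0$. Suppose that it has an optimal field $g$ in $\mathbb R^3$.

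By uniqueness and symmetry, $y$ depends only on $x$. Hence $M=I\otimes J+L_I\otimes e_0e_0^\top$, where $J$ is tridiagonal with negative entries next to the diagonal and $e_0$ is the indicator of $x=0$. On the component belonging to an eigenvalue $\theta>0$ of $L_I$, the matrix $M$ acts as $J_\theta=J+\theta e_0e_0^\top$. This is positive semidefinite by Proposition 3.1, and by (9) it annihilates that component of $\phi$.

If $\theta>\lambda$ and $J_\theta p=0$, then $0=\langle p,J_\lambda p\rangle+(\theta-\lambda)p_0^2$. So $p_0=0$, and the three-term recurrence gives $p=0$. By Perron–Frobenius, the kernel of $J_\lambda$ is zero or is spanned by a positive vector. It follows that
$$g_{i,x}=\alpha_xAt_i+r_x$$
for some $\alpha_x>0$, $A\in\mathbb R^{3\times3}$ and $r_x\in\mathbb R^3$.

Comparing the unit lengths at $t_i$ and $-t_i$ shows that $r_x\perp At_i$. Consequently $|At_i|$ does not depend on $i$. The six distinct matrices $t_it_i^\top$ span $\mathrm{Sym}_3$, so $A^\top A$ is scalar. Either $A=0$, or every $r_x$ vanishes and $g_{i,x}=t_i$ up to an isometry. We exclude both cases for large $\ell$.

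For the field $g_{i,x}=t_i$, direct substitution gives $(L^+g)_{i,x}=w_xt_i$, where
$$w_x=\frac\ell\lambda+\sum_{j=1}^x(\ell-j)\le\ell(x+1).$$
Thus $\langle g,L^+g\rangle=12\sum_xw_x\sim4\ell^3$. A unit field depending only on $x$ has value at most $12\ell/(2-2\cos(\pi/\ell))\sim12\ell^3/\pi^2$, by the spectral gap of the path. This excludes $A=0$.

If $g_{i,x}=t_i$ were optimal, we would have $y=w$. The function $f_{i,x}=(\ell-1)/2-x$ has mean zero, and $\langle f,Lf\rangle=12(\ell-1)$. But for $\ell\ge10$,
$$\langle f,Y^{-1}f\rangle\ge\frac{12\ell}{25}\sum_{0\le x\le\ell/4}\frac1{x+1}.$$
For large $\ell$ this exceeds $\langle f,Lf\rangle$, contradicting Proposition 3.1. Hence $\mathrm R_3>\mathrm R_\infty$. $\square$
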